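\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Div}{\mathrm{Div}}
\newcommand{\Prec}{\mathrm{Prec}}
\newcommand{\Rec}{\mathrm{Rec}}

\title{Taking Roots, Summing Series:\\ A Short Proof of the Validity--Diversity Trade-off in LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model should produce many different correct answers, yet the temperature that keeps its answers correct also makes them alike. Banayeeanzade et al.\ formalized this for geometrically decaying token probabilities. Validity $1-\epsilon$ forces diversity at most $e^{-mc(\epsilon)}$, where $m$ counts the branching positions, $c(\epsilon)>0$, and $c(\epsilon)\to\ln2$ as $\epsilon\to0$. We give a shorter proof that never computes or differentiates an entropy. One use of Jensen's inequality bounds diversity by a ratio of geometric series, and summing them gives the explicit rate $c(\epsilon)=\ln\bigl(1+\tanh^2(\tfrac18\ln\epsilon^{-1})\bigr)$. The same calculation shows that long outputs approach the rate $\ln2$ at every fixed validity level. Separately, we recover the finer estimates of the original analysis from one identity, and we shorten the proof of its companion theorem on cutoff strategies.
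\end{abstract}

\section{Introduction}

Repeated sampling from a large language model (LLM) is useful only when the samples are correct and differ from one another. These two goals compete. Asked for a random digit, a model at low temperature repeats its favorite, while at high temperature it starts to emit tokens that are not digits.

Banayeeanzade et al.~\cite{source} turned this observation into a theorem. Their \emph{validity--diversity trade-off} \cite[Theorem~5.2]{source} says that high validity makes diversity exponentially small, even when every valid token outranks every invalid one. Their proof first shows that each decoding step must be sharp. It then splits the entropy by the chain rule and proves a monotonicity lemma by differentiating a partition function. Finally, it defines the rate as a minimum over all support sizes up to the vocabulary size, and passes a limit through that minimum. Most of this effort goes into the entropy of a truncated geometric law. This raises a question:
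\begin{center}
\textit{Can the trade-off be proved without analyzing that entropy at all?}
\end{center}
It can. The exponential of the entropy of a distribution $\mu$ is at most $(\sum_y\sqrt{\mu(y)})^2$, and the square roots of a geometric sequence again form a geometric sequence. The resulting sums have a closed form, from which the positivity of the rate and its limit are immediate.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the full trade-off theorem from Jensen's inequality, the geometric series, and the concavity of $\tanh$ (Theorem~\ref{thm:shape}). The rate is explicit and does not depend on the vocabulary. The entire proof is Appendix~\ref{app:main}.
\item We recover the sharper constants in the appendix of \cite{source} from a single identity, which also evaluates the minimum defining their rate (Proposition~\ref{prop:sharp}). We also give two extensions of the trade-off (Corollary~\ref{cor:more}). The main proof needs none of these.
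\item We replace the counting argument in the companion theorem on cutoff strategies by a product of one-step inequalities, with the same constants (Theorem~\ref{thm:order}).
\end{enumerate}

\section{Related Work}

\paragraph{Validity and diversity.}
The framework, the model, and both theorems that we reprove are due to Banayeeanzade et al.~\cite{source}. We keep two of their observations and derive them again below: validity forces every step to be sharp, and sequence precision and recall factor over steps. Skobelev et al.~\cite{skobelev} later studied how fine-tuning affects diversity, measured by collision probability. We know of no previous proof of the trade-off other than the original one.

\paragraph{Temperature and entropy.}
Mattei and Loureiro~\cite{mattei} present two routes to the monotonicity of softmax entropy in temperature, through a variance formula and through majorization. Either gives the monotonicity lemma of \cite{source}, but neither compares different support sizes. Our main proof does not use that lemma.

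\paragraph{Classical tools.}
Our Jensen step is the standard comparison between R\'enyi entropies, or Hill numbers, of orders $1$ and $1/2$ \cite{hill,vanerven}. Factoring a sum of square roots over coordinates is familiar from Kakutani's work on product measures~\cite{kakutani}. The ratio of geometric sums that we meet is also the effective sample size of an exponential smoother~\cite{movellan}. For the sharper constants, we use the well-known independence of the quotient and remainder of a geometric variable (see~\cite{dodunekova}), and the kernel that appears is one minus Einstein's heat-capacity function~\cite{einstein}. Our contribution is to apply these tools to the trade-off.

\section{Preliminaries}

We follow the notation of \cite{source} and suppress the prompt. A model on a finite vocabulary $\mathcal V$ gives a sequence $y$ of length $d$ the probability $p(y)=\prod_{t=1}^d p(y_t\mid y_{<t})$. The valid responses form a nonempty set $V\subseteq\mathcal V^d$.

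\begin{definition}[Validity and Diversity]
Write $\tilde p$ for $p$ conditioned on $V$, and $H$ for Shannon entropy in nats. Then
\[
\Val(p):=\sum_{y\in V}p(y),\qquad \Div(p):=\frac{e^{H(\tilde p)}}{|V|}.
\]
\end{definition}

\begin{definition}[Valid Prefixes and Tokens]
Let $N(y_{<t})$ count the members of $V$ that extend $y_{<t}$. A prefix is \emph{valid} if this count is positive. Its \emph{valid tokens} are $G(y_{<t}):=\{u\in\mathcal V:N(y_{<t}\circ u)>0\}$.
\end{definition}

We treat cutoff strategies in \S\ref{sec:order} and temperature scaling, our main subject, in \S\ref{sec:shape}. The two sections are independent.

\section{Order Calibration: One inequality per step suffices}
\label{sec:order}

A decoding rule $S$ keeps a nonempty set $S_t(y_{<t})$ of tokens at each prefix. It is a \emph{cutoff strategy} if this set is always an initial segment of the model's ranking. Let $Q_S$ be the law of a sequence whose tokens are drawn uniformly from the kept sets, and let $U_V$ be uniform on $V$.

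\begin{definition}[Precision, Recall, and Hard Steps]
At a valid prefix, abbreviate $S_t=S_t(y_{<t})$ and $G=G(y_{<t})$, and put
\[
\Prec_t:=\frac{|S_t\cap G|}{|S_t|},\qquad
\Rec_t:=\sum_{u\in S_t\cap G}\frac{N(y_{<t}\circ u)}{N(y_{<t})}.
\]
Let $\alpha_t$ be the mean of $\Prec_t$ under $Q_S$, given that $Y_{<t}$ is valid. Let $\beta_t$ be the mean of $\Rec_t$ under $U_V$, given that all tokens of $Y_{<t}$ are kept. For whole sequences, put
\[
\Prec_{\rm seq}(S):=Q_S(V),\qquad
\Rec_{\rm seq}(S):=U_V(\text{all $d$ tokens are kept}).
\]
Fix $\eta,\rho>0$ and a class of rules, such as the cutoff strategies. Step $t$ is \emph{$(\eta,\rho)$-hard} if each rule in the class with $\alpha_t\ge e^{-\eta}$ has $\beta_t\le e^{-\rho}$.
\end{definition}

\begin{theorem}[{Compounding of hard steps; \cite[Theorems 4.2 and E.3]{source}}]
\label{thm:order}
If at least $m$ steps are $(\eta,\rho)$-hard, then each rule $S$ in the class with $\Prec_{\rm seq}(S)\ge1-\delta>0$ has
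\[
\Rec_{\rm seq}(S)\le\min\bigl\{1,\;(1-\delta)^{-\rho/\eta}e^{-\rho m}\bigr\}.
\]
\end{theorem}

\paragraph{Interpretation.}
A hard step loses either precision or recall. Raising precision to the power $\rho/\eta$ puts the two losses on the same scale, so there is no need to count how often each occurs. Appendix~\ref{app:order} contains the proof.

\section{Shape Calibration: Square roots reduce diversity to a geometric sum}
\label{sec:shape}

\subsection{Why does high validity force low diversity?}

We work under the hypotheses of \cite[Assumption~5.1, Theorem~5.2, Definition~F.1]{source}.

\begin{assumption}[Geometric model with invariant branching]
\label{ass:model}
There are integers $v_t\ge1$, slopes $\lambda_t>0$, and a temperature $T>0$ with the following property. At each valid prefix $y_{<t}$, the valid tokens are those of ranks $0,\dots,v_t-1$, and the valid token of rank $i$ has probability
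\[
(1-q_t)q_t^i,\qquad q_t=e^{-\lambda_t/T}.
\]
All remaining mass is invalid. We write $m:=|\{t:v_t\ge2\}|$ for the number of branching positions.
\end{assumption}

\begin{theorem}[{Validity--diversity trade-off; \cite[Theorem 5.2]{source}, with an explicit rate}]
\label{thm:shape}
Let $\epsilon\in(0,1)$ and $L:=\ln\epsilon^{-1}$. Under Assumption~\ref{ass:model}, $\Val(p)\ge1-\epsilon$ implies
\[
\Div(p)\le e^{-mc(\epsilon)},\qquad c(\epsilon):=\ln\bigl(1+\tanh^2(L/8)\bigr).
\]
In particular, $c(\epsilon)>0$, and $c(\epsilon)\to\ln2$ as $\epsilon\to0$.
\end{theorem}

\paragraph{Interpretation.}
Jensen's inequality bounds diversity by a product with one factor per position. Among branching positions with a given invalid mass, the factor is largest when there are two valid tokens. As $\epsilon\to0$, even such a position effectively uses only one of its two choices, which explains the constant $\ln2$. Appendix~\ref{app:main} contains the proof.

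\subsection{How large can the rate be?}

The rate above is smaller than the one constructed in \cite{source}, by a factor tending to two as $\epsilon\to1$. A second short argument recovers that rate and all the accompanying estimates \cite[Theorem~F.4, Corollaries~F.5 and~F.6]{source}. For $z>0$, let $\Delta_v(z)$ be $\ln v$ minus the entropy of the law proportional to $e^{-zi/v}$ on $\{0,\dots,v-1\}$.

\begin{proposition}[Sharp constants]
\label{prop:sharp}
The function $\Delta_v(z)$ is nondecreasing in both $v$ and $z$. Under the hypotheses of Theorem~\ref{thm:shape},
\[
\Div(p)\le\exp\Bigl(-\sum_{t=1}^d\Delta_{v_t}(L)\Bigr)\le e^{-m\Delta_2(L)}.
\]
The rate $\Delta_2(L)$ is positive, equals $L^2/32+O(L^4)$ as $L\to0$, and tends to $\ln2$ as $L\to\infty$.
\end{proposition}

Thus the rate $\min_{2\le v\le|\mathcal V|}\Delta_v(L)$ of \cite{source} always equals $\Delta_2(L)$. No larger rate works for all lengths, since equality holds when $d=1$, $v_1=2$, and $q_1=\sqrt\epsilon$. For long outputs, however, the square-root argument gives more.

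\begin{corollary}[Long outputs and adaptive temperature]
\label{cor:more}
\leavevmode
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:shape}, with $\ell:=-\ln(1-\epsilon)$,
\[
\Div(p)\le2^{-m}\exp\bigl(2\ell^{1/4}m^{3/4}\bigr).
\]
\item[(b)] Even if the slopes and the temperature in Assumption~\ref{ass:model} depend on the prefix,
\[
\Val(p)\,\Div(p)\le(27/32)^m.
\]
\end{enumerate}
\end{corollary}

\paragraph{Interpretation.}
Part (a) gives the rate $\ln2$ as $m\to\infty$ for every fixed $\epsilon$. This is optimal, because binary branching has $\Div(p)\ge1/|V|=2^{-m}$. Part (b) shows that retuning the temperature at every prefix cannot prevent exponential collapse. The proposition and the corollary are proved in Appendices~\ref{app:sharp} and~\ref{app:more}.

\section{Future Work}

We have reduced the validity--diversity trade-off to summing two geometric series. The reduction, inequality~\eqref{eq:jensen} below, holds for every model. It could therefore be tried on the Zipf-like tails observed in \cite{source}, since square roots also preserve power laws. Another question is the optimal rate when the temperature adapts to the prefix.

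\appendix

\section{Analysis of Theorem~\ref{thm:order}}
\label{app:order}

\begin{proof}
Since $\Prec_{\rm seq}(S)>0$, some valid sequence is kept in full, so every $\alpha_t$ and $\beta_t$ is defined. Given a valid prefix, $\Prec_t$ is the $Q_S$-probability that the next token is valid, and $\Rec_t$ is the $U_V$-probability that the next token is kept. Successive conditioning therefore gives $\Prec_{\rm seq}(S)=\prod_t\alpha_t$ and $\Rec_{\rm seq}(S)=\prod_t\beta_t$.

The numbers $\alpha_t^{\rho/\eta}$ and $\beta_t$ lie in $[0,1]$, and at a hard step one of them is at most $e^{-\rho}$. Hence
\[
(1-\delta)^{\rho/\eta}\,\Rec_{\rm seq}(S)\le\prod_{t=1}^d\alpha_t^{\rho/\eta}\beta_t\le e^{-\rho m}.
\]
Recall is also at most $1$, being a probability.
\end{proof}

\section{Analysis of Theorem~\ref{thm:shape}}

\subsection{The square-root proof}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
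Recording the rank $i_t$ of each token identifies $V$ with $\prod_t\{0,\dots,v_t-1\}$, and then $p(y)=\prod_t(1-q_t)q_t^{i_t}$. Write $q_t=e^{-z_t/v_t}$. Summing over $V$ gives
\begin{equation}
\label{eq:val}
1-\epsilon\le\Val(p)=\prod_t(1-e^{-z_t}),\qquad\text{so}\qquad z_t\ge L\ \text{ for every }t.
\end{equation}
By Jensen's inequality, $H(\tilde p)=2\,\mathbb E_{\tilde p}\ln\bigl(\tilde p(Y)^{-1/2}\bigr)\le2\ln\sum_{y\in V}\sqrt{\tilde p(y)}$. Equivalently,
\begin{equation}
\label{eq:jensen}
\Div(p)\le\frac{\bigl(\sum_{y\in V}\sqrt{p(y)}\bigr)^2}{|V|\sum_{y\in V}p(y)}.
\end{equation}
Both sums and $|V|$ factor over positions. The right side is thus $\prod_tF(v_t,z_t)$, where, with $q=e^{-z/v}$,
\[
F(v,z):=\frac{\bigl(\sum_{i=0}^{v-1}q^{i/2}\bigr)^2}{v\sum_{i=0}^{v-1}q^i}
=\frac1v\cdot\frac{1-q^{v/2}}{1+q^{v/2}}\cdot\frac{1+q^{1/2}}{1-q^{1/2}}
=\frac{\tanh(z/4)}{v\tanh\bigl(z/(4v)\bigr)}.
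\]
Clearly $F(1,z)=1$. For $v\ge2$ we have $v\tanh(z/(4v))\ge2\tanh(z/8)$, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. The double-angle formula then gives
\begin{equation}
\label{eq:local}
F(v,z)\le\frac{\tanh(z/4)}{2\tanh(z/8)}=\frac1{1+\tanh^2(z/8)}\qquad(v\ge2).
\end{equation}
There are $m$ such factors, each with $z_t\ge L$, so $\Div(p)\le\bigl(1+\tanh^2(L/8)\bigr)^{-m}$. Finally, $\tanh(L/8)$ is positive and tends to $1$ as $\epsilon\to0$.
\end{proof}

\subsection{Sharp constants from one identity}
\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The law proportional to $e^{-ui}$ on $\{0,1,2,\dots\}$ has entropy $g(u)=u/(e^u-1)-\ln(1-e^{-u})$. Put
\[
K(u):=1+ug'(u)=1-\Bigl(\frac{u/2}{\sinh(u/2)}\Bigr)^2.
\]
By the power series of $\sinh$, $K$ increases strictly from $0$ to $1$ on $(0,\infty)$, and $K(u)=u^2/12+O(u^4)$ near $0$.

Writing $i=vk+r$ with $0\le r<v$ factors the weight $e^{-zi/v}$ as $e^{-zk}e^{-zr/v}$. So $k$ and $r$ are independent, and $r$ has entropy $g(z/v)-g(z)$. Therefore
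\begin{equation}
\label{eq:identity}
\Delta_v(z)=\ln v+g(z)-g(z/v)=\int_{1/v}^1K(zs)\,\frac{ds}s.
\end{equation}
The integrand is positive and grows with $z$, and the interval grows with $v$. This proves monotonicity and $\Delta_2(L)>0$. The ranks are independent under $\tilde p$, so \eqref{eq:val} gives
\[
-\ln\Div(p)=\sum_t\Delta_{v_t}(z_t)\ge\sum_t\Delta_{v_t}(L)\ge m\Delta_2(L).
\]
By \eqref{eq:identity}, $\Delta_2(L)=\frac{L^2}{12}\int_{1/2}^1s\,ds+O(L^4)=L^2/32+O(L^4)$ as $L\to0$, and $\Delta_2(L)\to\int_{1/2}^1ds/s=\ln2$ as $L\to\infty$.
\end{proof}

\subsection{Long outputs and adaptive temperature}
\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
With $b=e^{-z/4}$, inequality \eqref{eq:local} reads $F(v,z)\le\frac{(1+b)^2}{2(1+b^2)}$.

(a) This bound is at most $(1+2b)/2\le e^{2b}/2$. Hence $\Div(p)\le2^{-m}\exp(2\sum b_t)$, where $b_t=e^{-z_t/4}$ and the sum is over branching positions. By \eqref{eq:val}, $\sum b_t^4\le-\sum\ln(1-b_t^4)\le\ell$. H\"older's inequality now gives $\sum b_t\le\ell^{1/4}m^{3/4}$.

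(b) Consider a valid prefix with $v\ge2$ valid tokens and its own value of $z$. Then
\[
\frac1v\Bigl(\sum_{u\in G(y_{<t})}\sqrt{p(u\mid y_{<t})}\Bigr)^2=(1-b^4)F(v,z)\le\frac{(1-b)(1+b)^3}2\le\frac{27}{32}.
\]
The last step is the AM--GM inequality for $3(1-b),\,1+b,\,1+b,\,1+b$. When $v=1$, the left side is at most $1$. Summing out $y_d,\dots,y_1$ in that order gives $\bigl(\sum_{y\in V}\sqrt{p(y)}\bigr)^2\le|V|(27/32)^m$. Now apply \eqref{eq:jensen}, which used no assumption on the form of $p$.
\end{proof}

\section{Limitations}

\paragraph{The geometric weights are not renormalized.}
Assumption~\ref{ass:model} uses the probabilities $(1-q_t)q_t^i$, exactly as the proof in \cite{source} does. One could instead renormalize them over $n=|\mathcal V|$ tokens. This leaves $\tilde p$ unchanged, and the invalid mass at step $t$ becomes
\[
q_t^{v_t}\,\frac{1-q_t^{\,n-v_t}}{1-q_t^{\,n}}\ge\gamma e^{-z_t},\qquad\gamma:=1-\frac{\max_s v_s}n.
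\]
The inequality holds because the fraction on the left is the mass of the $n-v_t$ likeliest tokens. So Theorem~\ref{thm:shape} and Proposition~\ref{prop:sharp} hold with $\epsilon/\gamma$ in place of $\epsilon$ in their conclusions, provided $\epsilon<\gamma$. Some such restriction is necessary. For $d=1$ and $\epsilon\ge\gamma$, every temperature has validity at least $1-\epsilon$, while diversity tends to $1$ as $T\to\infty$.

\paragraph{The slopes depend only on position.}
This hypothesis also comes from \cite{source}, and Theorem~\ref{thm:shape} fails without it. Take $(v_1,v_2)=(2,1)$ and $q_1=1/2$. Let the valid second token have probability $1/3$ after the top-ranked first token and $2/3$ after the other. Both valid sequences then have probability $1/6$, so $\Val(p)=1/3$ and $\Div(p)=1$, although $m=1$. Corollary~\ref{cor:more}(b) still applies to such models.

\end{document}
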